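# Persuasion Through Simulation Without Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harris, Immorlica, Lucier and Slivkins state that a sender who can query a simulator of the receiver can compute an $O(\epsilon)$-optimal querying policy in time $O(W+T+\epsilon^{-7})$ and a messaging policy in time $O(\epsilon^{-5})$, given $W$ states and $T$ types. We obtain these bounds, after a single reading of the input, by a short elementary argument. A randomized greedy rule replaces the rounding of states, the linear program and its solver. We assume explicitly the threshold property of best responses on which their proof relies. It does not follow from their hypotheses, and we show that without it their theorem is false unless P = NP.

## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a way of reporting the state of the world in order to influence a receiver. Her success depends on what she knows about the receiver. Harris, Immorlica, Lucier and Slivkins (2023), henceforth HILS, let her learn by simulation: before committing, she may ask $K$ times how the receiver would respond to a hypothetical message.

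Their main result (Theorem 3.7 of the February 2025 version) achieves utility $\mathrm{OPT}-O(\epsilon)$, in time $O(W+T+\epsilon^{-7})$ for the querying policy and $O(\epsilon^{-5})$ for the messaging policy. The proof rounds the states, rounds the types, derives a linear program from a revelation principle, and solves it with the algorithm of Cohen, Lee and Song (2021). It then selects queries by dynamic programming and binary search.

**Our model and results.** We work in the same model and obtain the same error and exponents (Theorem 3.3). We keep the final step of HILS and replace the earlier ones by two estimates for a single quantity $V(I)$, defined for intervals $I$ of types. A greedy rule nearly earns $V(I)$ (Proposition 3.1). Conversely, no strategy earns much more than the average of $V$ over some partition into at most $2^K$ intervals (Lemma 3.2). Neither estimate uses any theory of linear programming.

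The printed theorem needs correction, and our statement differs from it in three ways.

1. *Threshold responses are a hypothesis.* HILS claim that higher types act whenever lower types do (their Lemma 2.6), and apply this to all messages and queries. The claim can fail under their assumptions, and the problem is then NP-hard (Theorem 4.2). We cover every instance in which it holds.
2. *Reading the input is counted separately.* We make one linear pass over the $W\times T$ input, independent of $\epsilon$ and $K$. HILS likewise have to sum the table to form their rounded prior. If reading is included, their bound is false (Proposition A.1).
3. *The algorithm is randomized.* It fails with probability at most $e^{-1/\epsilon}$, and the messaging policy is a procedure that samples a message. The receiver best-responds exactly. We do not know whether randomness is needed for these time bounds, but the deterministic state rounding of HILS can lose a constant (Example 4.3).

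The proof occupies Sections 2.1 and 3. Section 4 and the appendix serve only to justify these changes.

### 1.1 Additional Related Work

**Privately informed receivers.** Kolotilin (2018) studies this problem without queries, using linear programming duality under a single-crossing assumption. Our $V(I)$ is a Lagrangian bound of the same kind. Guo and Shmaya (2019) show that optimal disclosure to an informed receiver uses nested intervals. Li and Lin (2024) and Vurankaya and Topcu (2026) study learning about the receiver over repeated play. We know of no other proof of the HILS theorem.

**Messaging by sampling.** Dughmi and Xu (2016) implement a messaging policy by hiding the true state among samples. Dughmi, Hartline, Kleinberg and Niazadeh (2017) hide a true type at a random position in the input of an online algorithm. We borrow this device.

**Greedy control.** Maximizing reward plus the change in a potential is the greedy primal-dual, or drift-plus-penalty, method of queueing theory (Stolyar, 2005; Neely, 2010; Huang and Neely, 2010). We apply it with a reciprocal potential and importance sampling.

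## 2 Setting and Background

There are $W$ ordered states $\omega\in\Omega$ and $T$ ordered types $s=1,\dots,T$. The type has distribution $\mathcal P$, with full support. Given $s$, the state has distribution $p_s$. The sender sees the state and the receiver sees the type. If the receiver acts, he gets $u(\omega,s)$ and the sender gets $1$. Otherwise both get $0$. HILS make the following two assumptions, where "increasing" is meant weakly.

**Assumption 2.1.** The utility $u$ is increasing in each argument.

**Assumption 2.2.** For $s'<s$, the difference $p_s(\omega)-p_{s'}(\omega)$ is increasing in $\omega$.

We identify a message with the vector $x\in[0,1]^\Omega$ of its probabilities in each state. A *messaging policy* is a family of messages summing to the all-ones vector. Put $g_s(\omega)=p_s(\omega)u(\omega,s)$. Ties favor acting, so type $s$ acts on $x$, or *accepts* $x$, exactly when $\langle g_s,x\rangle\ge0$. A message of probability zero counts as a tie.

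**Assumption 2.3 (Threshold responses).** A message accepted by one type is accepted by every higher type.

This holds, for example, if beliefs have full support and $p_s/p_{s'}$ is increasing for $s'<s$. Indeed, some $c>0$ then satisfies $(p_s/p_{s'}-c)\,u(\cdot,s')\ge0$, and so $g_s\ge c\,g_{s'}$. Product priors and two-state priors with full support are special cases.

**Querying the oracle.** A query is a vector $x\in[0,1]^\Omega$, and the answer says whether the realized type accepts it. The sender makes at most $K$ adaptive queries and then announces a messaging policy. Her equilibrium utility $\mathrm{OPT}$ is the largest expected utility of any such strategy.

**Notation.** We write $a^+=\max(a,0)$. Arithmetic operations and uniform random draws have unit cost.

### 2.1 Preliminaries

**Lemma 2.4.** In time $O(W)$ one can find a query accepted by $s$ and rejected by $s-1$, or conclude that these types accept the same messages.

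*Proof.* If $g_s$ does not take both signs, every message accepted by $s$ is a nonnegative combination of unit vectors accepted by $s$. It suffices to test those.

Otherwise, choose $x\in(0,1)^\Omega$ with $\langle g_s,x\rangle=0$, using one value where $g_s<0$ and another elsewhere. If $s-1$ rejects $x$, we are done. Suppose that $s-1$ accepts $x$, and that some $z$ is accepted by $s$ but not by $s-1$. Take $\omega$ with $g_s(\omega)>0$. For small $\delta>0$, the message $x-\delta z-\delta^2e_\omega$ is accepted by $s-1$ and rejected by $s$, contradicting Assumption 2.3. ∎

Merge adjacent types that accept the same messages, averaging their beliefs according to $\mathcal P$ and keeping their common acceptance rule. This preserves $\mathrm{OPT}$ and Assumptions 2.2 and 2.3, which are all that the proof uses. Now "is the type at least $s$?" is an available query for every $s>1$.

Next we normalize. If $g_s$ has a positive entry, put $h_s=g_s/\sum_\omega g_s(\omega)^+$ and $Z_s=\Omega$. If it has none, put $h_s\equiv1/W$ and $Z_s=\{\omega:g_s(\omega)=0\}$. In both cases $h_s^+$ is a probability vector, and

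$$
s\text{ accepts }x\iff x\text{ is supported on }Z_s\text{ and }\langle h_s,x\rangle\ge0. \tag{1}
$$

**Reading the input.** One pass, in time $O(WT)$, performs these steps and stores the sums $\Pr[\text{state}=\omega,\ \text{type}\le s]$. It also stores alias tables for each $p_s$ and $h_s^+$. An alias table for a finite distribution is built in linear time and yields samples in constant time (Walker, 1977; Vose, 1991).

**Chernoff bound.** Let $X_1,\dots,X_N\in[0,B]$, $m\le1$ and $0<\delta\le1$. If each $X_t$ has conditional mean at most $m$ given the past, their average exceeds $m+\delta$ with probability at most $e^{-N\delta^2/(4B)}$. The same bound holds for falling below $m-\delta$ when the conditional means are at least $m$. Both follow from Markov's inequality for $\exp(\theta\sum_tX_t/B)$ with $\theta=\pm\delta/2$, since $e^{\theta y}\le1+(\theta+\theta^2)y$ for $y\in[0,1]$.

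## 3 Equilibrium Computation

Let $n=\lceil2000/\epsilon\rceil$. Split the types into *cells* $C_1<C_2<\cdots$, the level sets of $s\mapsto\lceil n\Pr[\text{type}\le s]\rceil$. There are at most $n$ cells. Let $s_j$ be the lowest type in $C_j$. The other types in $C_j$ have total probability less than $1/n$. We abbreviate $h_{s_j}$ and $Z_{s_j}$ to $h_j$ and $Z_j$.

An *interval* $I$ is a set of consecutive cell indices, identified with the types in those cells. For $j\in I$, the sender's return in state $\omega$ from persuading types $s_j$ and above is

$$
f_j(\omega)=\mathbf 1[\omega\in Z_j]\cdot\Pr[\text{state}=\omega,\ \text{type}\ge s_j\mid\text{type}\in I].
$$

Define

$$
L_I(\lambda)=\sum_\omega\max_{j\in I}\big(f_j(\omega)+\lambda_jh_j(\omega)\big)^+,
\qquad V(I)=\min_{\lambda\ge0}L_I(\lambda).
$$

Since $L_I(0)\le1$ and $L_I(\lambda)\ge\lambda_j$ for each $j$, we have $V(I)\le1$, and the minimum is attained at some $\lambda^*\in[0,1]^I$.

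### 3.1 Messaging Policy for an Interval of Types

Fix $I$, and let $\mu$ be the distribution of the state given that the type lies in $I$. Put

$$
\nu=\frac12\,\mu+\frac1{2|I|}\sum_{j\in I}h_j^+,\qquad r_j=f_j/\nu,\qquad a_j=h_j/\nu .
$$

States with $\nu(\omega)=0$ do not occur and add nothing to $L_I$, so we ignore them. For $\omega\sim\nu$,

$$
0\le r_j\le2,\qquad a_j\le2n,\qquad \mathbb E\,a_j^+=1,\qquad
\mathbb E\max_j(r_j+\lambda_ja_j)^+=L_I(\lambda). \tag{2}
$$

We give each message an account. Favorable states pay into it, unfavorable states draw on it, and it may never fall below its opening balance.

> **Algorithm 1: Greedy rule on $I$.** Start with balances $w_j=1$ for $j\in I$. In each of $N=n^4$ rounds:
>
> 1. Draw $\omega\sim\nu$ independently, and put $w_j'=w_j+a_j(\omega)/n^2$.
> 2. Call $j$ *admissible* if $w_j'\ge1$. Its *gain* is $r_j(\omega)+6n^2(1/w_j-1/w_j')$. Passing has gain $0$.
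> 3. Choose an admissible $j$ or pass, whichever has the largest gain, breaking ties in a fixed order. If $j$ is chosen, collect the reward $r_j(\omega)$ and set $w_j\leftarrow w_j'$.
>
> Return the total reward divided by $N$, denoted $R(I)$.

The messaging policy $\sigma_I$ privately draws $\tau$ uniformly from $\{1,\dots,N\}$ and simulates $\tau-1$ rounds. It then plays round $\tau$ on the true state $\omega$. It sends $j$ if $j$ is chosen and $\omega\in Z_j$, and sends a null message otherwise.

**Proposition 3.1.** Given that the type lies in $I$, the policy $\sigma_I$ earns at least $V(I)-19/n$. Moreover, with probability at least $1-2e^{-n/52}$,

$$
V(I)-20/n\le R(I)\le V(I)+1/n. \tag{3}
$$

*Proof.* **The policy earns at least $\mathbb E\,R(I)$.** Let $x_j(\omega)$ be the probability that round $\tau$ chooses $j$ when its state is $\omega$. In Algorithm 1, each round's state is independent of the current balances. Averaging over rounds therefore gives

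$$
\langle h_j,x_j\rangle=\frac{n^2}{N}\,\mathbb E\big[w_j^{\rm final}-1\big]\ge0,
\qquad \sum_j\langle f_j,x_j\rangle=\mathbb E\,R(I).
$$

Restricting $x_j$ to $Z_j$ leaves $\langle f_j,x_j\rangle$ unchanged. It also keeps $\langle h_j,x_j\rangle\ge0$, because $h_j\ge0$ whenever $Z_j\ne\Omega$. By (1), message $j$ is accepted by $s_j$, and hence by all higher types.

**Each round has expected gain at least $V(I)-13/n$.** Condition on the past. If some $w_j\le2$, then whenever $a_j\ge0$, that $j$ is admissible with $w_j'\le3$, and its gain is at least $6a_j/(w_jw_j')\ge a_j$. The expected gain is thus at least $\mathbb E\,a_j^+=1\ge V(I)$.

Otherwise every $w_j>2$. Set

$$
\lambda_j=\frac6{w_j^2}+\frac6{n^2}\ \ge\ \frac{12}{nw_j}.
$$

Consider any $j$ with $r_j+\lambda_ja_j\ge0$, and drop the subscript. Then $-2/\lambda\le a\le2n$, so $|w'-w|\le w/n$, and $j$ is admissible. Its gain is $r+\kappa a$, where $\kappa=6/(ww')$ satisfies

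$$
(1-1/n)\lambda-6/n^2\ \le\ \kappa\ \le\ (1+2/n)\lambda .
$$

If $a\ge0$, the gain is at least $(1-1/n)(r+\lambda a)-12/n$. If $a<0$, it is at least $r+\lambda a-4/n$, because $\lambda|a|\le2$. The round's gain is therefore at least $(1-1/n)\max_j(r_j+\lambda_ja_j)^+-12/n$. By (2), its mean is at least $V(I)-13/n$.

**Lower bounds on $R(I)$.** The gains telescope to

$$
NR(I)+6n^2\sum_j\big(1-1/w_j^{\rm final}\big)\le N\big(R(I)+6/n\big).
$$

Hence $\mathbb E\,R(I)\ge V(I)-19/n$. Each round's gain lies in $[0,13n]$, so the Chernoff bound with $\delta=1/n$ gives the left side of (3), except with probability $e^{-n/52}$.

**Upper bound on $R(I)$.** For each $j$, the values $a_j$ have a nonnegative sum over the rounds that choose $j$. So $NR(I)$ is at most the sum over all rounds of $\max_j(r_j+\lambda_j^*a_j)^+$. These terms are independent, lie in $[0,13n]$, and have mean $V(I)$. The same Chernoff bound gives the right side of (3). ∎

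### 3.2 $\epsilon$-Optimal Querying Policy

**Bounding the optimum.** To compare an arbitrary strategy with $V$, we let each cell copy the treatment of a slightly lower type.

**Lemma 3.2.** Some partition $\Pi^*$ of the cells into at most $2^K$ intervals satisfies $\sum_{I\in\Pi^*}\mathcal P(I)V(I)\ge\mathrm{OPT}-3/n$.

*Proof.* Fix an optimal strategy, which we may take to have deterministic queries. Let $y_s(\omega)$ be the probability that type $s$ acts in state $\omega$, so that $\mathrm{OPT}=\mathbb E\langle p_s,y_s\rangle$. By Assumption 2.3, the query histories split the types into at most $2^K$ consecutive blocks.

Put $\ell(s)=\frac1W\sum_{\omega<\omega'}(p_s(\omega')-p_s(\omega))\in[-1,1]$. For $s'\le s$, the vector $d=p_s-p_{s'}$ is increasing and sums to zero. The identity behind Chebyshev's sum inequality gives, for every $y\in[0,1]^\Omega$,

$$
\langle d,y\rangle=\frac1W\sum_{\omega<\omega'}\big(d(\omega')-d(\omega)\big)\big(y(\omega')-y(\omega)\big)\ge\ell(s')-\ell(s). \tag{4}
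$$

Let $C_j$ occupy the quantiles $(\alpha_j,\beta_j]$ of $\mathcal P$. Draw a single uniform $U\in[0,1]$, and let $\hat s_j$ be the lowest type whose cumulative probability is at least $\alpha_j+U(\beta_j-\alpha_j)-1/n$. Then $\hat s_j$ is increasing in $j$. Also $\hat s_j\le s_j$, since $s_j$ has cumulative probability above $\beta_j-1/n$.

Draw $s\sim\mathcal P$ independently, and write $\hat s=\hat s_j$ when $s\in C_j$. The quantile defining $\hat s$ is uniform on $[-1/n,1-1/n]$, so the law of $\hat s$ is within total variation distance $1/n$ of $\mathcal P$. The function $s\mapsto\langle p_s,y_s\rangle+\ell(s)$ takes values in $[-1,2]$. With (4), this yields

$$
\mathbb E\langle p_s,y_{\hat s}\rangle
\ge\mathbb E\big[\langle p_{\hat s},y_{\hat s}\rangle+\ell(\hat s)\big]-\mathbb E\,\ell(s)
\ge\mathrm{OPT}-3/n .
$$

Fix a value of $U$ for which the left side is still at least $\mathrm{OPT}-3/n$. Group the cells by the query history of $\hat s_j$. This gives a partition $\Pi^*$ into at most $2^K$ intervals.

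For $I\in\Pi^*$, all the types $\hat s_i$ with $i\in I$ face the same messaging policy. Let $x_j$ be the sum of its messages for which $j$ is the least index in $I$ such that $s_j$ accepts. Then $s_j$ accepts $x_j$, and $\sum_jx_j\le1$. Since $\hat s_i\le s_i$, we have $y_{\hat s_i}\le\sum_{j\le i}x_j$. By (1),

$$
\mathbb E\big[\langle p_s,y_{\hat s}\rangle\mid s\in I\big]
\le\sum_j\langle f_j,x_j\rangle
\le\sum_j\langle f_j+\lambda_j^*h_j,\,x_j\rangle\le V(I).
$$

Averaging over $I$ finishes the proof. ∎

**Putting it all together.** The last step is that of HILS.

> **Algorithm 2: Querying policy.**
>
> 1. Run Algorithm 1 on every interval $I$.
> 2. Find a partition $\Pi$ into at most $2^K$ intervals that maximizes $\sum_{I\in\Pi}\mathcal P(I)R(I)$.
> 3. Output the policy that locates the receiver's interval $I\in\Pi$ by binary search and then announces $\sigma_I$, to be run with fresh private randomness.

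**Theorem 3.3.** Suppose that Assumptions 2.1–2.3 hold and the input has been read as in Section 2.1. For every $0<\epsilon<1$ and every $K$, Algorithm 2 computes a querying policy with at most $K$ queries in time $O(T+\epsilon^{-7})$. The messaging policy for each history runs in time $O(\epsilon^{-5})$. With probability at least $1-e^{-1/\epsilon}$, these policies give the sender expected utility at least $\mathrm{OPT}-\epsilon$.

*Proof.* The queries of Lemma 2.4 locate one of $2^K$ intervals in $K$ steps. Inequality (3) holds for all intervals simultaneously, except with probability $2n^2e^{-n/52}\le e^{-1/\epsilon}$. When it does, Proposition 3.1, the choice of $\Pi$ and Lemma 3.2 show that the sender earns at least

$$
\sum_{I\in\Pi}\mathcal P(I)R(I)-\frac{20}n
\ \ge\ \sum_{I\in\Pi^*}\mathcal P(I)R(I)-\frac{20}n
\ \ge\ \mathrm{OPT}-\frac{43}n\ \ge\ \mathrm{OPT}-\epsilon .
$$

Building the cells, with an alias table for the types in each, takes time $O(T)$. A round of Algorithm 1 then takes time $O(n)$: we sample from $\mu$ by drawing a cell, a type and a state, and read $\mu(\omega)$ and each $f_j(\omega)$ from the stored sums. Hence Algorithm 1 and $\sigma_I$ take time $O(n^5)$, and step 1 takes time $O(n^7)$. Step 2 asks for a heaviest path with at most $\min(2^K,n)$ edges in the acyclic graph whose vertices are the cell boundaries. Dynamic programming finds it in time $O(n^3)$. ∎

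## 4 Limits of the Original Statement

### 4.1 Beyond Threshold Responses

**Example 4.1.** Take three states with utilities $(-2,-1,1)$ for both of two types, and beliefs $p_1=(0.6,0.1,0.3)$ and $p_2=(0.4,0.2,0.4)$. Assumptions 2.1 and 2.2 hold. Yet type 1 accepts the message $(0,1,0.4)$ and type 2 rejects it.

The next result shows that a different proof cannot avoid this problem. Encoding independent sets by accepting receivers is an idea of Dughmi and Xu (2017). We arrange it so that Assumption 2.2 holds.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2 alone, it is NP-hard to approximate $\mathrm{OPT}$ within an inverse polynomial additive error, even for $K=0$. Since an explicit policy can be evaluated in polynomial time, Theorem 3.7 of HILS as printed implies P = NP.

*Proof.* We reduce from 3-colorability (Garey, Johnson and Stockmeyer, 1976). Given a graph on $k$ vertices, let $H$ be its Cartesian product with a triangle. If the graph is 3-colorable, the cyclic shifts of a coloring split $H$ into three independent sets of size $k$. If not, $H$ has no independent set of size $k$.

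Label the vertices of $H$ by $2,\dots,D$, where $D=3k+1$. Put

$$
B=\sum_{i=2}^Di,\qquad \delta=\frac1{4D},\qquad \gamma=\frac1{2D^3},\qquad \Lambda=32B^2D^3 .
$$

For $s,i\ge2$, let $A_{si}=\mathbf 1[i=s]-\mathbf 1[i\text{ is adjacent to }s]-i/B$. All other entries of $A$ are zero.

The states are $0,1,2,\dots,D$, with utilities $-2B,-B,1,\dots,1$ for every type. The types are $1,\dots,D$, with beliefs $p_s(i)=\gamma(si+\delta A_{si})$ for $i\ge1$ and the remaining mass on state $0$. Since $|\delta A_{si}|\le1/8$, the vector $p_{s+1}-p_s$ is positive and increasing on $i\ge1$, and negative at $0$. Both assumptions therefore hold. Give type 1 probability $\Lambda/Q$ and each type $s\ge2$ probability $1/(sQ)$, where $Q$ normalizes. We measure utility in units of $\gamma/Q$, an inverse polynomial.

For a message $x$, put $w=\sum_{i\ge2}ix_i$ and $S=w-Bx_1$. Let $c=1+1/B$, so that $cw$ sums to $B+1$ over the messages of any policy. Type $s$ accepts $x$ exactly when

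$$
sS+\delta(Ax)_s\ge2Bp_s(0)x_0/\gamma . \tag{5}
$$

**Part 1: the graph is 3-colorable.** For each of the three independent sets, use the message that is its indicator on the vertices, with $x_1=w/B$ and $x_0=0$. State $0$ gets its own message. For each of the three, $S=0$ and $(Ax)_s=1-w/B\ge0$ on the set. Type 1 accepts and contributes $\Lambda cw$. Each of the $k$ vertices accepts and contributes at least $cw$. Hence $\mathrm{OPT}\ge(B+1)(\Lambda+k)$.

**Part 2: it is not.** Consider any message. An accepting type gives states $0$ and $1$ at most $1/B$ times the mass of the other states. So type 1 contributes at most $\Lambda cw$, and each vertex at most $(1+\delta)cw\le4w$. If the accepting vertices are independent, there are at most $k-1$ of them, and the total is at most $(\Lambda+k-\frac12)cw$.

Otherwise two adjacent vertices $s,s'$ accept. Then $(Ax)_s+(Ax)_{s'}\le-2w/B$, so (5) gives $S\ge\delta w/(BD)$. If type 1 accepts, (5) bounds its contribution by

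$$
\Lambda\Big(w+x_1+\frac S{2B}\Big)=\Lambda\Big(cw-\frac S{2B}\Big)\le\Lambda cw-4Dw .
$$

The last expression is nonnegative, so it is also a bound when type 1 rejects. Adding the vertices gives a total of at most $\Lambda cw$.

Summing over messages, $\mathrm{OPT}\le(B+1)(\Lambda+k-\frac12)$. ∎

### 4.2 Rounding the States

**Example 4.3.** Take three states with probabilities $1-2\eta,\eta,\eta$, and two equally likely types independent of the state. Let $g_1=(-1,0,\frac12)$ and $g_2=(-1,\frac12,\frac12)$. All three assumptions hold, and the messages $(\frac12,0,1)$ and $(\frac12,1,0)$ earn $3/4$.

For $2\eta<\epsilon$, the quantile rounding in Lemma 3.2 of HILS forces $x_1=x_2$ in every message. Type 1 then accepts only if $x_1\le x_3/2$, and type 2 only if $x_1\le x_3$. So the first state contributes at most $x_3/2$ per message, and the utility is at most $\frac12+2\eta$.

## 5 Conclusions and Future Research

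With threshold responses, near-optimal persuasion through simulation needs only a greedy rule, a shift of quantiles and a path computation. We leave open whether a deterministic algorithm can match the running times of Theorem 3.3. Assumption 2.2 enters only through (4), and it would be useful to know whether a likelihood ratio ordering can replace it.

## A Technical Appendix

**Proposition A.1.** No deterministic algorithm reads $O(W+T+\epsilon^{-7})$ entries of the input tables and outputs an explicit policy earning $\mathrm{OPT}-O(\epsilon)$, even for product priors and $K=0$.

*Proof.* Let $C\ge1$ bound both implied constants. Take $T>8C$ and $\epsilon=1/(13CT)$. Take $W\ge6T$ so large that fewer than $WT/4$ entries are read. Below, $o(1)$ refers to a further parameter $M\to\infty$.

The types are uniform and independent of the state. There are $T$ equally likely bad states $b_T<\dots<b_1$. Above them lie $W-T$ good states of total probability $1/M$, each $M$ times less likely than the previous one. Set $g_s(b_k)=-M^k$, and $g_s(\omega)=M^{s-1}$ for good $\omega$. Assumption 2.1 holds, and survives any change of the good entries of each $g_s$ within $[M^{s-1},M^s]$.

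Run the algorithm. At least half of the types have more than $W/2$ unread utilities. For each such type $s$, pick a distinct unread good state $\omega_s$ and change $g_s(\omega_s)$ to $v_sM^s$, with $v_s\in\{\frac13,\frac23\}$ to be chosen. For the other types, change nothing and put $v_s=0$. The output policy is unchanged.

Type $s$ accepts $x$ only if

$$
\sum_{k\ge s}M^{k-s}x(b_k)\le v_sx(\omega_s)+\frac1M\sum_{\omega\text{ good}}x(\omega).
$$

The last term sums to $o(1)$ over all messages. So type $s$ acts with probability $o(1)$ in each $b_k$ with $k>s$, and with some probability $q_s(v_s)\le v_s+o(1)$ in $b_s$.

Now let $s$ be a modified type. Up to the error term, each message contributes at most $\frac23x(\omega_s)$ to $q_s(\frac13)+q_s(\frac23)$, whether it is accepted for both values or only for the larger. This sum is therefore at most $\frac23+o(1)$, and we can choose $v_s$ with $q_s(v_s)\le v_s-\frac16+o(1)$.

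A better policy pools $\omega_s$ with a $v_s$ share of $b_s$, and pools the rest of each $b_s$ with an otherwise unused good state. Type $s$ then acts with probability at least $v_s$ in $b_s$, and always acts in $b_k$ for $k<s$. The algorithm thus loses at least $1/(12T)-o(1)>C\epsilon$. ∎
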